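# Least Feasible Multipliers for Dual Methods in Discrete Multicarrier Power Minimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—In discrete multicarrier sum power minimization, every rounding at the optimal Lagrange multiplier may violate a rate demand. We ask what dual methods can achieve when the multiplier is chosen freely. For nondegenerate instances with $K$ users and integer rates up to $\bar r$, the multipliers that admit a feasible rounding, if there are any, have a least element. At this multiplier, each user exceeds its demand by less than $\bar r$. We determine both its loss and its computational cost. First, consider a fixed number of users with equal demands, smooth i.i.d. fading, consecutive integer rates and a strictly convex power table. As the number of subcarriers grows, the absolute duality gap vanishes, but the smallest power loss among all feasible dual methods does not. It converges in distribution to a multiple of a sum of $K-1$ i.i.d. integers with an explicit law, and the least multiplier attains this limit. Second, for any nondegenerate instance, the least multiplier can be found, or shown not to exist, in time $\bar r^K$ times a polynomial. Deciding its existence is NP-complete for $\bar r=2$. Under the exponential time hypothesis, the exponent $K$ is optimal up to an absolute constant factor for every $\bar r\ge2$.**

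***Index Terms*—Resource allocation, adaptive modulation, OFDMA, duality theory, integrality gap, computational complexity.**

## I. Introduction

Dual methods allocate multicarrier resources by assigning a price to each user's data rate and optimizing every subcarrier separately [2]. Görtzen and Schmeink [1] showed that, with finitely many modulation and coding schemes (MCSs), these methods round a linear program. For the sum power minimization problem (SPMP), they bounded the loss of a feasible rounding by $K$ times the largest power. They also observed that a feasible rounding need not exist.

Their analysis fixes the multiplier at the dual optimum. A natural response to an unmet demand is to change the multiplier. This leads to the question of this paper: *if all multipliers are allowed, which one should be used, how much power does it lose, and how hard is it to find?*

For nondegenerate instances, we show that there is a least feasible multiplier whenever there is one at all. For statistically identical users with equal demands, we prove that it is asymptotically the best choice and compute the limit law of its loss. We also show that the worst-case cost of finding it is $\bar r^{\Theta(K)}$ up to polynomial factors, where the lower bound assumes the exponential time hypothesis (ETH).

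Several lines of work are related. Everett [3] noted that a Lagrangian solution is optimal for the rates it delivers. Feasibility can be enforced by tightening the constraints [6], and our sufficient condition in Proposition 3 is the rounding argument of [4], [5]. Least elements are familiar from linear programming [7] and power control [8], although the set considered here is a union of polyhedra.

For random assignment problems and random integer programs, [9] and [10] bound the gap between the integer and the relaxed optimum by $O(\log^2N/N)$, where $N$ is the number of items and the number of coupling constraints is fixed. These results do not restrict the integer solution to be supported by a multiplier, which is the restriction we study. We count vertices with a change of variables and a local limit theorem. This technique comes from quantile regression [11], [12], where it is applied to the optimal basis.

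The NP-hardness of OFDMA power minimization [13] does not settle our complexity question, since the SPMP is trivial on our hard instances. Closer is [14], where allocations of goods supported by weights are enumerated in polynomial time for a fixed number of agents, and hardness arises from ties. Our algorithm has an exponent of $N$ independent of $K$, and our hard instances are nondegenerate. The reduction passes through min-closed linear constraints of the kind studied in [15]. It uses repeated folding, a known way to obtain exponentially many linear pieces from few operations [16].

Section II states the problem, and Section III constructs the least multiplier. Section IV derives its loss under fading, Section V proves the lower bound, and Section VI concludes.

## II. Resource Allocation Problem

There are $K$ users and $N$ subcarriers. We collect the power-rate pairs available on subcarrier $n$ in a finite set $O_n$ of *options*. An option $o$ of user $k$ has power $p_o>0$ and rate vector $\boldsymbol r_o=r_o\boldsymbol e_k$, where $r_o\in\{1,\dots,\bar r\}$. Each $O_n$ also contains an idle option with zero power and rate. In algorithmic statements, powers are rational.

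An allocation $x$ selects one $x_n\in O_n$ for every $n$. Its total power is $p(x)$ and its total rate vector is $\boldsymbol r(x)$. Given positive integer demands $\boldsymbol R$, the SPMP is

$$\text{minimize}\quad p(x)\qquad\text{subject to}\quad \boldsymbol r(x)\ge\boldsymbol R. \tag{1}$$

The linear relaxation allows convex combinations of options. We denote the two optimal values by $P_{\rm opt}$ and $P_{\rm LP}$. Their difference is the duality gap. The *surplus* of a feasible allocation is $\boldsymbol s(x)=\boldsymbol r(x)-\boldsymbol R$, and $|\boldsymbol s|$ is the sum of its entries.

**Definition 1** (Feasible Multiplier). *A multiplier $\boldsymbol\lambda\ge\boldsymbol0$ supports $x$ if every $x_n$ maximizes the value $\boldsymbol\lambda^T\boldsymbol r_o-p_o$ over $O_n$. If $x$ is also feasible, we call $\boldsymbol\lambda$ a feasible multiplier and $x$ a dual allocation. The smallest power of a dual allocation is $P_{\rm dual}$.*

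This is the feasible dual method of [1, Def. 1] without the requirement that $\boldsymbol\lambda$ be dual optimal. Feasible multipliers are strictly positive, because every user must hold an option of nonnegative value. If $\boldsymbol\lambda$ supports $x$, then every integral or fractional allocation $x'$ satisfies

$$p(x')\ge p(x)+\boldsymbol\lambda^T\big(\boldsymbol r(x')-\boldsymbol r(x)\big). \tag{2}$$

The inequality is strict for $x'\ne x$ if $\boldsymbol\lambda$ is *tie-free*, i.e., if all maximizers are unique.

**Definition 2** (Nondegeneracy). *A dependency is a nonzero vector $(y_o)$ with $\sum_{o\in O_n}y_o=0$ for all $n$ and $\sum_oy_o\boldsymbol r_o=\boldsymbol0$. An instance is nondegenerate if there is no $\boldsymbol\lambda>\boldsymbol0$ at which some dependency vanishes outside the set of maximizers.*

Such a dependency would satisfy

$$\sum_oy_op_o=0. \tag{3}$$

It suffices to consider dependencies of minimal support, of which there are finitely many up to scaling. Hence all power vectors outside finitely many hyperplanes give nondegenerate instances.

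## III. Dual Methods and the Least Feasible Multiplier

We first describe the multipliers that support one allocation.

**Proposition 1.** *Let $x$ be a dual allocation of a nondegenerate instance, and let $\Lambda(x)$ be the set of multipliers supporting it.*

1) *$\Lambda(x)$ has a least element $\boldsymbol\lambda(x)$, and tie-free multipliers are dense in $\Lambda(x)$.*
2) *At $\boldsymbol\lambda(x)$, exactly $K$ subcarriers have ties, and each user $k$ holds one of them, say $n_k$. On $n_k$ there is exactly one other maximizer $o_k$. The matrix $\boldsymbol D$ with rows $\boldsymbol r_{x_{n_k}}-\boldsymbol r_{o_k}$ is nonsingular, and its diagonal entries $b_k$ lie in $\{1,\dots,\bar r\}$.*
3) *If $s_k(x)\ge b_k$, then replacing $x_{n_k}$ by $o_k$ gives a dual allocation supported by $\boldsymbol\lambda(x)-\varepsilon\boldsymbol e_k$ for small $\varepsilon>0$.*

*Proof:* The set $\Lambda(x)$ is defined by $\boldsymbol\lambda\ge\boldsymbol0$ and the inequalities

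$$(\boldsymbol r_{x_n}-\boldsymbol r_o)^T\boldsymbol\lambda\ge p_{x_n}-p_o,\qquad o\in O_n\setminus\{x_n\}. \tag{4}$$

Each has at most one positive coefficient, which belongs to the user holding $n$. Thus $\Lambda(x)$ is closed under componentwise minima, and its point of smallest coordinate sum is least.

By nondegeneracy, the inequalities (4) that are tight at this point have linearly independent left-hand sides. There are therefore at most $K$ of them. Since no coordinate can be lowered, each $k$ has a positive coefficient in one of them. This proves 2).

A small step in the direction $\boldsymbol D^{-1}\boldsymbol1$ makes all inequalities strict. Density of tie-free multipliers follows by convexity.

Finally, lowering $\lambda_k$ slightly violates only the tight inequality of $n_k$. The replacement in 3) costs user $k$ the rate $b_k$ and costs the other users nothing. ■

We call $\boldsymbol\lambda(x)$ the *corner* of $x$, $n_k$ the *marginal subcarrier* of user $k$, and $o_k$ its *runner-up*. A dual allocation is *terminal* if $s_k(x)<b_k$ for all $k$.

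**Proposition 2.** *If a nondegenerate instance has a feasible multiplier, then it has a least one, $\boldsymbol\lambda^\circ$. This multiplier supports a unique feasible allocation $x^\circ$, which is terminal. In particular,*

$$0\le s_k(x^\circ)\le\bar r-1,\qquad p(x^\circ)-P_{\rm LP}\le(\bar r-1)\sum_k\lambda_k^\circ. \tag{5}$$

*Proof:* Let tie-free multipliers $\boldsymbol\lambda,\boldsymbol\lambda'$ support feasible allocations $x,x'$, and let $\boldsymbol\nu$ be their componentwise minimum. Suppose $\nu_k=\lambda_k$. Passing from $\boldsymbol\lambda$ to $\boldsymbol\nu$ preserves the values of user $k$ and increases no other value. Hence every option that $k$ holds in $x$ remains the unique maximizer. The case $\nu_k=\lambda'_k$ is symmetric, so $\boldsymbol\nu$ is feasible.

The feasible multipliers form a finite union of closed polyhedra, in which tie-free multipliers are dense. This set is therefore closed under minima and has a least element $\boldsymbol\lambda^\circ$.

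A feasible allocation $x^\circ$ supported by $\boldsymbol\lambda^\circ$ has corner $\boldsymbol\lambda^\circ$ and is terminal by Proposition 1. Then (5) follows from (2).

For uniqueness, note that each column of $\boldsymbol D^{-1}$ points from $\boldsymbol\lambda^\circ$ into $\Lambda(x^\circ)$ and is thus nonnegative. Any other allocation supported by $\boldsymbol\lambda^\circ$ uses some runner-up $o_k$. It remains supported after a small step against the $k$th column. This step lowers a coordinate, so the allocation is infeasible. ■

**Proposition 3.**

1) *If the relaxation is feasible for the demands $\boldsymbol R+(\bar r-1)\boldsymbol1$, then a feasible multiplier can be found in polynomial time.*
2) *For a nondegenerate instance, one can compute $\boldsymbol\lambda^\circ$, or establish that no feasible multiplier exists, by solving $O(\bar r^K)$ linear programs of polynomial size.*

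*Proof:* For 1), take a basic optimal solution for the increased demands. Its columns are linearly independent. By Hall's theorem, the options in its support can be matched to distinct rows in which they appear, i.e., to their subcarrier or their user.

On each subcarrier, select the option matched to it, or any option in the support if there is none. Each user loses at most one option, of weight less than one, and hence a rate less than $\bar r$. By integrality, the demands $\boldsymbol R$ are met. By complementary slackness, an optimal multiplier for the increased demands supports the result.

For 2), solve the relaxation with demands $\boldsymbol R+\boldsymbol s$ for every $\boldsymbol s\in\{0,\dots,\bar r-1\}^K$. Every integral optimum found is a dual allocation, and its corner is obtained from one more linear program. If $x^\circ$ exists, it is supported by a tie-free multiplier. By the strict form of (2), it is the unique optimum for $\boldsymbol s=\boldsymbol s(x^\circ)$. Thus $\boldsymbol\lambda^\circ$ is the least of the corners found. ■

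## IV. Integrality Gap under Fading

Fix $K\ge2$ and $M\ge2$. User $k$ can obtain rate $m\in\{1,\dots,M\}$ on subcarrier $n$ with power $\gamma_mh_{k,n}$. We set $\gamma_0=0$ and assume that the increments $\delta_m=\gamma_m-\gamma_{m-1}$ are positive and strictly increasing.

The inverse channel gains $h_{k,n}$ are i.i.d. on $(0,\infty)$ with a bounded, continuous and positive density $f$. Let $G(h)=\Pr\{h_{k,n}>h\}$. Rayleigh fading with $\gamma_m=2^m-1$ satisfies these assumptions. All demands equal $\lceil\rho N\rceil$, where $0<K\rho<M$.

At price $t>0$, a user's best rate is $m$ on the interval $I_m(t)=(t/\delta_{m+1},t/\delta_m)$ of inverse gains, with $\delta_{M+1}=\infty$. Define $\bar\lambda$ by

$$\sum_{m=1}^M\big(1-G(\bar\lambda/\delta_m)^K\big)=K\rho, \tag{6}$$

and let

$$\alpha=\sum_{m=1}^M\frac{f(\bar\lambda/\delta_m)\,G(\bar\lambda/\delta_m)^{K-1}}{\delta_m},\qquad w_m=\frac1{\gamma_m}\int_{I_m(\bar\lambda)}f^2G^{K-2}\,dh,\qquad \beta=\sum_{m=1}^Mm^2w_m. \tag{7}$$

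Let $Y_1,\dots,Y_{K-1}$ be i.i.d. with

$$\Pr\{Y=j\}=\frac{\alpha\,1_{\{j=0\}}+K\sum_{m>j}mw_m}{\alpha+K\beta},\qquad j=0,\dots,M-1. \tag{8}$$

**Proposition 4.** *In this model, the following statements hold as $N\to\infty$.*

1) *With probability tending to one, $x^\circ$ exists and has the smallest total surplus of all dual allocations.*
2) *The total surplus $|\boldsymbol s(x^\circ)|$ converges in distribution to $Y_1+\dots+Y_{K-1}$.*
3) *Both $P_{\rm opt}-P_{\rm LP}$ and $p(x^\circ)-P_{\rm dual}$ tend to zero in probability, whereas*

$$P_{\rm dual}-P_{\rm opt}\ \xrightarrow{d}\ \bar\lambda\,(Y_1+\dots+Y_{K-1}). \tag{9}$$

The proof occupies the next three subsections. Being least is a global property, but being terminal is local and can be counted. We show that the expected number of terminal allocations near $\bar\lambda\boldsymbol1$ is asymptotically at most one. Since $x^\circ$ is one of them, the count determines its law.

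### A. Location of the Corners

The instance is almost surely nondegenerate. Indeed, consider a minimal dependency supported on maximizers. Equation (3) has probability zero unless $\sum_my_{k,m,n}\gamma_m=0$ for all $k,n$. In that case, choose $k,n$ with some $y_{k,m,n}\ne0$. Two adjacent positive rates of user $k$ then tie on $n$, so $\lambda_k=\delta_jh_{k,n}$ for some $j$. Since $\gamma_m/m$ is strictly increasing, $\sum_my_{k,m,n}m\ne0$. The $k$th coordinate of the dependency therefore requires a second such subcarrier $n'$. This gives $\delta_jh_{k,n}=\delta_{j'}h_{k,n'}$, which has probability zero.

Define

$$V(t,h)=\max_{0\le m\le M}(tm-\gamma_mh),\qquad \phi(t,v)=\max_{1\le m\le M}\frac{tm-v}{\gamma_m}.$$

For $v\ge0$, the inequality $V(t,h)\le v$ is equivalent to $h\ge\phi(t,v)$. The mean rate vector $\boldsymbol\mu(\boldsymbol\lambda)$ selected on one subcarrier thus has entries

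$$\mu_k(\boldsymbol\lambda)=\sum_{j=1}^M\int_0^{\lambda_k/\delta_j}f(h)\prod_{l\ne k}G\big(\phi(\lambda_l,V(\lambda_k,h))\big)\,dh. \tag{10}$$

By (6), $\boldsymbol\mu(\bar\lambda\boldsymbol1)=\rho\boldsymbol1$. The law of large numbers shows that any fixed $t\boldsymbol1$ with $t>\bar\lambda$ is feasible with probability tending to one. Hence $x^\circ$ exists with probability tending to one.

The product in (10) is Lipschitz in $\boldsymbol\lambda$, uniformly in $h$. For fixed $h\in I_m(\bar\lambda)$ and $\boldsymbol\lambda$ near $\bar\lambda\boldsymbol1$, the argument of $G$ equals $h+m(\lambda_l-\lambda_k)/\gamma_m$. Such an $h$ lies in $m$ of the integration ranges. By dominated convergence, $\boldsymbol\mu$ is differentiable at $\bar\lambda\boldsymbol1$ with Jacobian

$$\boldsymbol H=\alpha\boldsymbol I+\beta(K\boldsymbol I-\boldsymbol1\boldsymbol1^T),\qquad \det\boldsymbol H=\alpha(\alpha+K\beta)^{K-1}. \tag{11}$$

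Here, $\alpha$ comes from the upper limits of integration. Moreover, $\boldsymbol\mu$ is the gradient of a convex function, namely the expected maximal value on a subcarrier. Since $\boldsymbol H$ is positive definite, there is $c>0$ with

$$\|\boldsymbol\mu(\boldsymbol\lambda)-\rho\boldsymbol1\|\ge c\min\{1,\|\boldsymbol\lambda-\bar\lambda\boldsymbol1\|\}\qquad\text{for all }\boldsymbol\lambda\ge\boldsymbol0. \tag{12}$$

The events that an option is a maximizer, or the unique maximizer, have equal probability. Both are intersections of at most $KM$ half-spaces in the space of inverse gains. Such sets form a Vapnik–Chervonenkis class, on which empirical frequencies converge uniformly at rate $N^{-1/2}$ in probability [17]. Consequently, $\boldsymbol r(x)-N\boldsymbol\mu(\boldsymbol\lambda)=O_P(\sqrt N)$, uniformly over all $\boldsymbol\lambda$ and all $x$ supported by $\boldsymbol\lambda$.

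Call a dual allocation *small* if $|\boldsymbol s(x)|\le K(M-1)$. Terminal allocations are small. By (12), for every $\eta>0$ there is $T$ such that, for large $N$ and with probability at least $1-\eta$, the corners of all small allocations lie in

$$\mathcal W=\{\boldsymbol\lambda:\|\boldsymbol\lambda-\bar\lambda\boldsymbol1\|\le T/\sqrt N\}. \tag{13}$$

### B. Counting Corners

The *type* $\tau$ of a dual allocation records, for each user $k$, its rate $m_k$ on its marginal subcarrier and the user and rate of the runner-up. The type determines $\boldsymbol D$. By strict convexity of the power table, there are two cases.

In the first, the runner-up is rate $m-1$ of user $k$, where $m=m_k$ and rate zero means idle. We associate with this tie the density

$$\omega_k(\boldsymbol\lambda)=\frac{f(\lambda_k/\delta_m)}{\delta_m}\prod_{j\ne k}G\big(\phi(\lambda_j,V(\lambda_k,\lambda_k/\delta_m))\big).$$

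In the second, the runner-up is rate $m'$ of a user $l\ne k$. With $h'=(m\lambda_k-m'\lambda_l+\gamma_{m'}h)/\gamma_m$, we set

$$\omega_k(\boldsymbol\lambda)=\frac1{\gamma_m}\int_{I_{m'}(\lambda_l)}f(h)f(h')\,1_{\{h'\in I_m(\lambda_k)\}}\prod_{j\ne k,l}G\big(\phi(\lambda_j,V(\lambda_l,h))\big)\,dh.$$

As $\boldsymbol\lambda\to\bar\lambda\boldsymbol1$, the first expression tends to the $m$th summand of $\alpha$. By dominated convergence, the second tends to $w_m$ if $m'=m$. It tends to zero if $m'\ne m$, because equal positive values at equal prices force equal inverse gains. We call a type *flat* if all its ties between different users have $m'=m$.

Fix a type with nonsingular $\boldsymbol D$, a surplus $\boldsymbol s$, and distinct subcarriers $n_1,\dots,n_K$. The $K$ tie equations determine $\boldsymbol\lambda$ from the channels on these subcarriers. Change variables from $(h_{k,n_k})_k$ to $\boldsymbol\lambda$. The Jacobian is $|\det\boldsymbol D|$ divided by the product of the factors $\delta_m$ or $\gamma_m$ appearing above.

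Let $\boldsymbol Z(\boldsymbol\lambda)$ be the total rate vector selected on the other $N-K$ subcarriers, which are independent of these $K$. Summing over $n_1,\dots,n_K$, the expected number of dual allocations with type $\tau$, surplus $\boldsymbol s$ and corner in $\mathcal W$ is at most

$$N^K|\det\boldsymbol D|\int_{\mathcal W}\prod_k\omega_k(\boldsymbol\lambda)\,\Pr\{\boldsymbol Z(\boldsymbol\lambda)=\boldsymbol R+\boldsymbol s-\boldsymbol m\}\,d\boldsymbol\lambda, \tag{14}$$

where $\boldsymbol m=(m_k)_k$.

Put $\boldsymbol\lambda=\bar\lambda\boldsymbol1+\boldsymbol u/\sqrt N$. The summands of $\boldsymbol Z$ are bounded and take each of the values $\boldsymbol0,\boldsymbol e_1,\dots,\boldsymbol e_K$ with probability bounded away from zero. Their characteristic function is therefore at most $e^{-c'\|\boldsymbol\theta\|^2}$ in modulus on $[-\pi,\pi]^K$, for some $c'>0$ and uniformly on $\mathcal W$.

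Fourier inversion now shows that $N^{K/2}$ times the probability in (14) is uniformly bounded and converges to $\psi(\boldsymbol H\boldsymbol u)$. Here, $\psi$ is the centered Gaussian density with the covariance of one summand at $\bar\lambda\boldsymbol1$. Since $\psi(\boldsymbol H\boldsymbol u)$ integrates to $1/\det\boldsymbol H$, the limit superior of (14) is at most

$$\pi(\tau)=\frac{|\det\boldsymbol D|\,\prod_k\omega_k(\bar\lambda\boldsymbol1)}{\det\boldsymbol H}. \tag{15}$$

This vanishes unless $\tau$ is flat.

For a flat type, draw an arc from $k$ to $l$ if the runner-up of $k$ belongs to $l\ne k$. Otherwise, call $k$ a root. The rows of $\boldsymbol D$ are $m_k(\boldsymbol e_k-\boldsymbol e_l)$ for arcs and $\boldsymbol e_k$ for roots. Hence $\boldsymbol D$ is nonsingular exactly if the arcs form a rooted forest, and then $|\det\boldsymbol D|=\prod_kb_k$.

A terminal allocation has $s_k=0$ at a root and $s_k\in\{0,\dots,m_k-1\}$ elsewhere. Define

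$$\beta(\zeta)=\sum_mmw_m(1+\zeta+\dots+\zeta^{m-1}).$$

By Cayley's formula, the total weight of rooted forests on $K$ labeled vertices, with weight $\alpha$ per root and $\beta(\zeta)$ per arc, is $\alpha(\alpha+K\beta(\zeta))^{K-1}$. Summing over flat types and terminal surpluses and using (11), we obtain

$$\sum_{\tau,\boldsymbol s}\pi(\tau)\,\zeta^{|\boldsymbol s|}=\left(\frac{\alpha+K\beta(\zeta)}{\alpha+K\beta}\right)^{K-1}. \tag{16}$$

This is the generating function of $Y_1+\dots+Y_{K-1}$. In particular, it equals one at $\zeta=1$.

### C. Surplus and Power

By (13) and (15), the probability that $x^\circ$ has type $\tau$ and surplus $\boldsymbol s$ is at most $\pi(\tau)+\eta+o(1)$, for every $\eta>0$. There are finitely many terminal pairs $(\tau,\boldsymbol s)$. Their probabilities sum to $1-o(1)$, and their weights $\pi(\tau)$ sum to one. Hence each probability converges to $\pi(\tau)$, and (16) proves 2).

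Let $X$ count the terminal allocations with corner in $\mathcal W$. Then $\mathbb EX\le1+o(1)$ and $\Pr\{X\ge1\}\ge1-\eta-o(1)$, so $\Pr\{X\ge2\}\le\eta+o(1)$. Together with (13) and (15), this shows that, with probability tending to one, $x^\circ$ is the only terminal allocation and every small allocation has a flat type.

On this event, start from any small allocation and apply the replacement of Proposition 1 as long as possible. For a flat type, a replacement decreases the total rate by zero or one, so the allocation stays small. The corners strictly decrease, and the process ends at a terminal allocation, which must be $x^\circ$. No dual allocation therefore has a smaller total surplus than $x^\circ$. This proves 1).

Write $S=|\boldsymbol s(x^\circ)|\le K(M-1)$. Since $\boldsymbol\lambda^\circ\to\bar\lambda\boldsymbol1$ in probability, statement 1) and (2) give

$$P_{\rm dual}\ge p(x^\circ)-o_P(1),\qquad P_{\rm LP}\ge p(x^\circ)-\bar\lambda S-o_P(1). \tag{17}$$

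Now fix a small $\eta>0$. With probability tending to one, every user $k$ has at least $M$ subcarriers with $\bar\lambda-2\eta<\gamma_1h_{k,n}<\bar\lambda-\eta$ and $\gamma_1h_{l,n}>2\bar\lambda$ for all $l\ne k$. In $x^\circ$, user $k$ holds them at rate one. Switching off $s_k(x^\circ)$ of them for each $k$ preserves feasibility and saves at least $(\bar\lambda-2\eta)S$. Hence

$$P_{\rm opt}\le p(x^\circ)-\bar\lambda S+o_P(1). \tag{18}$$

As $P_{\rm LP}\le P_{\rm opt}$ and $P_{\rm dual}\le p(x^\circ)$, statement 3) follows. ■

## V. Complexity of Feasibility

The existence of a least element might suggest that the enumeration in Proposition 3 can be avoided. We show that, in the worst case, it essentially cannot.

**Proposition 5.**

1) *Deciding whether a feasible multiplier exists is NP-complete for $\bar r=2$.*
2) *If ETH holds, there is $\epsilon_0>0$ such that, for every fixed $\bar r\ge2$, the problem cannot be decided in time $\bar r^{\epsilon_0K}$ times a polynomial in the input size.*

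*Both hardness statements hold for feasible nondegenerate instances in which each subcarrier has at most two non-idle options, and these have equal rates on all subcarriers but one.*

*Proof:* Membership in NP follows by guessing a feasible allocation and solving (4).

We reduce from PARTITION: given nonnegative integers $c_1,\dots,c_q$, decide whether $\sum_i\pm c_i=0$ for some signs. Under ETH, this takes time $2^{\Omega(q)}$, even for numbers with $O(q)$ bits. This follows from the sparsification lemma [18] and the standard reduction from 3-SAT through subset sum [19], which produces linearly many numbers.

*Folding.* Let $\ell=\lfloor\log_2(\bar r-1)\rfloor+1$ and $L=2^{\ell-1}$, so that $L+1\le\bar r\le2^\ell$. Pad the input with zeros and split it into $J=\lceil q/\ell\rceil$ blocks of size $\ell$. List the signed sums of block $j$ as $\pm a_{j,1},\dots,\pm a_{j,L}$. Set $W_J=8(1+\sum_ic_i)$, $W_j=8LW_{j+1}$ and $C=2LW_1$. For $e\in\{0,1\}$ and real $g$, define

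$$T_j^e=\{iW_j+e\,a_{j,i}:1\le i\le L\},\qquad g_1^e=g,\qquad g_{j+1}^e=\operatorname{dist}(g_j^e,T_j^e). \tag{19}$$

Suppose that $g^0_{J+1}$ and $g^1_{J+1}$ are both below $1/2$. Unrolling (19) for $e=0$ shows that $g$ is at distance less than $1/2$ from a multiple of $W_J$. For $e=1$, it shows that $g$ is at distance less than $1/2$ from a multiple of $W_J$ plus some $\sum_j\pm a_{j,i_j}$. This integer sum is divisible by $W_J$ and smaller than $W_J$ in modulus. It is therefore zero, and a partition exists.

Conversely, let $\sum_j\sigma_ja_{j,i_j}=0$ with signs $\sigma_j$, where we may assume $\sigma_1=1$. Put $\theta_j^e=i_jW_j+e\,a_{j,i_j}$ and $g=\sum_j\sigma_j\theta_j^e$, which does not depend on $e$. We have

$$\Big|\sum_{l>j}\sigma_l\theta_l^e\Big|\le\Big(\frac17+\frac18\Big)W_j.$$

The elements of $T_j^e$ are at least $7W_j/8$ and at least $3W_j/4$ apart. By induction, $g_j^e=|\sum_{l\ge j}\sigma_l\theta_l^e|$, and the nearest element of $T_j^e$ is $\theta_j^e$. Thus all $g_j^e$ lie in $[0,C]$, and $g_{J+1}^0=g_{J+1}^1=0$.

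*Inequalities.* Introduce variables $Z$, $A$, $B$, and $A_j^e,B_j^e$ for $2\le j\le J+1$. Write $A_1^e=A$ and $B_1^e=B$. We impose the following conditions.

- (a) $A\ge2Z-3C$ and $B\ge3C$.
- (b) For all $e$ and $1\le j\le J$, consider the $2L$ terms $A_j^e-\theta$ and $B_j^e+\theta$ with $\theta\in T_j^e$. The variable $A_{j+1}^e$ is at least as large as $L+1$ of them, and $B_{j+1}^e$ is at least as large as $L$ of them.
- (c) $Z$ is at least as large as both terms $A_{J+1}^e-1/4$.

With $g=Z-3C$, the bounds in (a) are $Z+g$ and $Z-g$. If $A_j^e=Z+g_j^e$ and $B_j^e=Z-g_j^e$, then the terms in (b) are $Z\pm|g_j^e-\theta|$. The $L$th smallest is $Z-g_{j+1}^e$, and the next is $Z+g_{j+1}^e$. Since order statistics are monotone, every solution of (a) and (b) satisfies

$$A_j^e\ge Z+g_j^e,\qquad B_j^e\ge Z-g_j^e, \tag{20}$$

and equality throughout also gives a solution.

*Instance.* Create one user for each variable. Whenever $v$ occurs in a term of the condition on $u$ in (b) or (c), create one relay user $uv$. Write $c^\pm=\max\{\pm c,0\}$. The subcarriers are listed below, with options given as (rate, power).

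| Subcarrier | First option | Second option |
|---|---|---|
| Link, one per relay $uv$ | $uv$: $(L+1,\,1)$ | $v$: $(L+1,\,1)$ |
| Term $v+c$ in the condition on $u$ | $u$: $(1,\,1+c^+)$ | $uv$: $(1,\,1+c^-)$ |
| Doubling | $A$: $(1,\,1)$ | $Z$: $(2,\,1+3C)$ |
| Private | $B$: $(1,\,3C)$ | none |

Relays demand $L+1$, and users $A$ and $B$ demand one. Every other user demands the number of terms required in (b) or (c). There are $K=12J+5$ users.

A relay can collect at most $L$ from term subcarriers, so it must hold its link. Then $A$ must hold the doubling subcarrier and $B$ the private one. Every remaining user must hold the required number of its own term subcarriers. These conditions are also sufficient for feasibility. In particular, the SPMP is solved by letting each remaining user take its cheapest terms.

To ensure nondegeneracy, number the non-idle options and add $\varepsilon^i$ to the power of the $i$th. Minimal dependencies can be scaled to integer vectors with entries bounded by some $\Delta$ of polynomial bit length. For $\varepsilon<1/(16\Delta)$, the left side of (3) is a multiple of $1/4$ plus a nonzero number of modulus less than $1/4$. Hence (3) fails. We also require $\varepsilon<\eta:=1/(16(J+2))$.

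*Correctness.* Let $\boldsymbol\lambda$ be feasible. Up to an error of at most $\varepsilon$ each, the links give $\lambda_{uv}\ge\lambda_v$, a term held by $u$ gives $\lambda_u\ge\lambda_{uv}+c$, and the last two subcarriers give (a). Taking the multipliers as the variables, (20) holds with error at most $(2j-1)\varepsilon$. Condition (c) then yields

$$g_{J+1}^e\le\tfrac14+(2J+3)\varepsilon<\tfrac12$$

for both $e$. Hence a partition exists.

Conversely, given a partition, choose $g$ as above and set

$$\lambda_Z=3C+g,\qquad \lambda_{A_j^e}=\lambda_Z+g_j^e+(2j-1)\eta,\qquad \lambda_{B_j^e}=\lambda_Z-g_j^e+(2j-1)\eta,$$

and $\lambda_{uv}=\lambda_v+\eta$. Every required comparison holds with margin at least $\eta>\varepsilon$. All multipliers are at least $2C$ and all shifts satisfy $|c|\le C$, so the required options also beat the idle option. Thus $\boldsymbol\lambda$ is feasible.

For $\bar r=2$ we have $L=1$, which proves 1). In general, $K\le12q/\ell+17$, so $\bar r^{\epsilon_0K}=O(2^{12\epsilon_0q})$ for fixed $\bar r$. The instance has size polynomial in $q$, and 2) follows for a sufficiently small absolute constant $\epsilon_0$. ■

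### Practical Comments

1) The law (8) is easy to evaluate. Take Rayleigh fading, $\gamma_m=2^m-1$, $M\ge4$ and a load of $K\rho=3.5$ bits per subcarrier. Substitute $u=Ke^{-1/h}$ in (7) and let $K\to\infty$ in the limit law. By (6), the boundary between rates three and four tends to $u=\ln2$. After multiplication by $K/\ln^2K$,

$$\alpha\to\frac{\ln2}{16},\qquad Kw_3\to\frac{1+\ln2}{14},\qquad Kw_4\to\frac{1-\ln2}{30},$$

and the other terms vanish. The values $0,1,2,3$ of $Y$ then have probabilities of about $0.345$, $0.312$, $0.312$ and $0.032$. Even the best dual method thus wastes about $1.03$ bits per user. The linear dependence on $K$ in the SPMP bound of [1] therefore also appears for typical channels. The relative loss still vanishes as $N$ grows.

2) In the model of Section IV, no choice of multiplier or tie-breaking rule removes this loss. The bit removal used for (18) does remove it asymptotically. A final primal correction is thus both necessary and sufficient for a vanishing absolute loss.

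3) The hardness in Section V is confined to nearly saturated systems. By Proposition 3, a feasible multiplier is easy to find once the relaxation tolerates $\bar r-1$ additional bits per user. For $\bar r=2$, this margin is a single bit.

## VI. Conclusions

We studied dual methods for the SPMP with an unrestricted multiplier. In nondegenerate instances, the feasible multipliers have a least element whenever they exist, and it gives each user a surplus below the largest rate. Enumerating these surpluses finds it in time $\bar r^K$ times a polynomial, and under ETH the exponent is optimal up to a constant factor. For identical fading users with equal demands, the least multiplier is asymptotically the best one, and its loss has the explicit limit (9) although the absolute duality gap vanishes.

Two questions remain open. The limit law uses the equality of the users' limiting prices and does not cover general heterogeneous users. The hard instances use long numbers and user-dependent MCS availability, so they do not settle the complexity for one MCS table available to all users on all subcarriers.
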